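\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\begin{frontmatter}
\title{Linear NDCG and Convex Pair-wise Loss:\\ The Price of Inconsistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The error of the linear NDCG is a pair-wise loss whose usual convex relaxations are inconsistent. We prove that minimizing the logistic relaxation nevertheless gives at most $11/3$ times the Bayes error, for every list length and every distribution of the ratings, and that no constant below $17/5$ is valid. A differentiable relaxation has such a guarantee exactly when it is Lipschitz. The exponential loss, the hinge loss and the logistic loss with unweighted pairs have none.
\end{abstract}
\end{frontmatter}

\section{Linear NDCG and Its Relaxations}

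A query returns $n$ instances with ratings $r_i\in\{0,\dots,L-1\}$. The linear DCG of a ranking $g$ is the sum of the ratings, each multiplied by the number of instances ranked below it. Its ratio to the value $DCG^\beta_\pi$ of the ideal ranking is $NDCG^\beta$. Jin and Geng \cite{JG} proved that
\begin{equation}\label{id}
DCG^\beta_\pi-DCG^\beta_g=\sum_{i,j}(r_i-r_j)_+\,I[i\text{ is ranked below }j].
\end{equation}
(Each pair contributes the rating of its upper member to the DCG.) The identity suggests learning scores $s\in\mathbb R^n$ by replacing the indicator with a convex function $\phi(s_i-s_j)$. Versions of RankBoost and RankSVM were built on it in \cite{JGXH}, and the logistic loss gives a weighted RankNet \cite{B}. We ask how good the resulting ranking is when the ratings are noisy.

Fix a query. Let $P$ be any finite measure on rating vectors, and write $\E$ for its integral. No independence is assumed. The normalization $1/DCG^\beta_\pi$ can be absorbed into $P$, and so can the normalization of the multi-label rank loss, which is the case $L=2$. Put
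\[
a_{ij}=\E(r_i-r_j)_+,\qquad u_i=\E r_i,\qquad m_{ij}=\min\{a_{ij},a_{ji}\}.
\]
The risk and its relaxation are
\[
R(s)=\sum_{i,j}a_{ij}I[i\text{ is ranked below }j],\qquad
\Phi(s)=\sum_{i,j}a_{ij}\phi(s_i-s_j).
\]
Ties in $s$ may be broken by any rule that does not see the ratings. Since $a_{ij}-a_{ji}=u_i-u_j$, sorting by $u$ is optimal and the Bayes risk is $R^*=\sum_{i<j}m_{ij}$ (see \cite{DKH} for $L=2$).

Throughout, $\phi:\mathbb R\to[0,\infty)$ is convex and nonincreasing with $\phi'(0)<0$. Except in Theorem \ref{hinge} it is differentiable, and we write
\[
\psi=-\phi',\qquad \lambda=\sup\psi,\qquad \rho=\lambda/\psi(0)\in[1,\infty].
\]
Let $C(\phi)$ be the least $C$ such that
\[
\Phi(s^{(k)})\to\inf\Phi\quad\Longrightarrow\quad\limsup_k R(s^{(k)})\le C\,R^*
\]
for all $n$, $L$ and $P$, with $C(\phi)=\infty$ if there is none. Consistency means $C(\phi)=1$. We will prove
\begin{equation}\label{main}
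1+\tfrac65\rho\ \le\ C(\phi)\ \le\ 1+\tfrac{16}9\rho ,
\end{equation}
and the following bounds for particular losses.
\begin{center}
\begin{tabular}{ll}
\hline
logistic, $\phi(x)=\ln(1+e^{-x})$ & $17/5\le C\le 11/3$\\
smoothed hinge, $\psi(x)=\min\{1,(1-x)_+\}$ & $11/5\le C\le 25/9$\\
exponential, squared hinge, hinge & $C=\infty$\\
\hline
\end{tabular}
\end{center}
We also determine which pair weights can replace $r_i-r_j$. The exact values of the finite constants remain open. All the results concern unrestricted scores, and nothing is claimed for the logarithmic discount.

Inconsistency of convex pair-wise losses was proved by Duchi, Mackey and Jordan \cite{DMJ} for preference graphs and by Gao and Zhou \cite{GZ} for binary ratings. Consistency can be restored by changing the surrogate \cite{RTY,BCGU,DKH} or by restricting the distribution \cite{LGCL}. Yet the inconsistent losses perform well in practice, a gap that \cite{WLXZ} addresses through generalization bounds. Bounds on the NDCG error by the value of the surrogate \cite{CLLML} do not bound $C(\phi)$: for two instances with $a_{12}=1-\epsilon$ and $a_{21}=R^*=\epsilon$, the logistic minimum is of order $\epsilon\ln(1/\epsilon)$. Additive guarantees for inconsistent quadratic surrogates are given in \cite{SLO}.

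Our guarantee has the form of the nearest neighbor bound of Cover and Hart \cite{CH}. Its closest relative in ranking is the factor $5$ for sorting by weighted wins \cite{CFR}. That result needs $a_{ij}+a_{ji}$ to be the same for all pairs, which fails for ratings. We know of no earlier finite bound on $C(\phi)$ for any convex $\phi$.

\section{$NDCG^\beta$ and Lipschitz Losses}

Assume $\lambda<\infty$ and set
\[
\mu=\inf_x\frac{\psi(x)+\psi(-x)}2,\qquad \nu=\frac{\psi(0)+\mu}2 .
\]
The goal of this section is the bound $C(\phi)\le1+4\lambda/(3\nu)$. We obtain it by differentiating $\Phi$ in one well-chosen direction $h$.

Fix $s$ and number the instances from the bottom of its ranking to the top, so that $s_1\le\dots\le s_n$. Choose a permutation $\sigma$ such that $\sigma_i>\sigma_j$ implies $u_i\ge u_j$. An \emph{inversion} is a pair $(i,j)$ with $i<j$ and $\sigma_i>\sigma_j$. Then
\begin{equation}\label{excess}
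R(s)-R^*=\sum_{\text{inversions }(i,j)}(u_i-u_j).
\end{equation}

The first lemma is a dual description of the isotonic quantile regression of $\sigma_i$ on $i$. Using all quantile levels together is the idea of isotonic distributional regression \cite{HZG}.

\begin{lemma}\label{blocks}
There are continuous, piecewise linear, nonincreasing functions $\ell_1,\dots,\ell_n$ on $[0,1]$, with $\ell_i(0)=1$ and $\ell_i(1)=0$, that have the following property. For each irrational $\alpha\in(0,1)$, the set $\{1,\dots,n\}$ splits into consecutive blocks $B_1,B_2,\dots$ with pivots $p_b\in B_b$ such that:
\begin{enumerate}
\item[(a)] $\sigma_{p_1}<\sigma_{p_2}<\cdots$. For $i\in B_b$, we have $\ell_i(\alpha)=1$ if $\sigma_i>\sigma_{p_b}$ and $\ell_i(\alpha)=0$ if $\sigma_i<\sigma_{p_b}$.
\item[(b)] The sum of $\ell_i(\alpha)-1+\alpha$ is zero over each block, and is nonnegative over each initial segment of a block.
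\item[(c)] $-\ell_i'(\alpha)$ equals $|B_b|$ if $i=p_b$, and is zero if $i$ is not a pivot.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le t\le n$ define
\[
N_t(k)=|\{i\le k:\sigma_i\le t\}|,\qquad M_t(\alpha)=\max_{0\le k\le n}\big(N_t(k)-\alpha k\big),
\]
and put $\ell_i=M_{\sigma_i}-M_{\sigma_i-1}$. The end values follow from $M_t(0)=t$ and $M_t(1)=0$. For irrational $\alpha$ the maximizer $\theta_t$ is unique, with $\theta_0=0$, $\theta_n=n$ and $M_t'(\alpha)=-\theta_t$.

Let $\sigma_i=t$. Since $N_t(k)-N_{t-1}(k)=I[k\ge i]$, either $\theta_{t-1}<i\le\theta_t$, or else $\theta_{t-1}=\theta_t$ and $\ell_i(\alpha)=I[i\le\theta_t]$. Take the nonempty intervals $(\theta_{t-1},\theta_t]$ as the blocks, with pivots $\sigma^{-1}(t)$. This gives (a), (c) and the monotonicity of $\ell_i$.

The pivot $p$ of $B=(\theta_{t-1},\theta_t]$ has $\ell_p(\alpha)=N_t(\theta_t)-N_t(\theta_{t-1})-\alpha|B|$. Hence $\sum_{i\in B}(1-\ell_i)=\alpha|B|$. If the segment $(\theta_{t-1},k]$ misses $p$, its sum of $1-\ell_i$ is
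\[
N_{t-1}(k)-N_{t-1}(\theta_{t-1})\le\alpha(k-\theta_{t-1}),
\]
by the optimality of $\theta_{t-1}$. If it contains $p$, the sum over the rest of the block is $N_t(\theta_t)-N_t(k)\ge\alpha(\theta_t-k)$. This proves (b). \qed
\end{proof}

Each $w_i=-\ell_i'$ is a probability density on $[0,1]$. Define
\begin{align*}
h_i&=2\int_0^1(\ell_i(\alpha)-1+\alpha)\,d\alpha\in[-1,1],\\
d_{ik}&=\int_0^1\ell_i(1-\ell_k)\,d\alpha=\iint_{x>y}(x-y)\,w_i(x)w_k(y)\,dx\,dy .
\end{align*}
Since $\ell_i-\ell_k\le\ell_i(1-\ell_k)$, we have $h_i-h_k\le2d_{ik}$. By (a), $d_{ik}=0$ when $i>k$ and $\sigma_i<\sigma_k$.

Next we control the noise in a single bipartite rating vector, with positive set $A$. The pairs that the Bayes ranking gets wrong form the set
\[
D(A)=\{(i,k):i\notin A,\ k\in A,\ \sigma_i>\sigma_k\}.
\]

\begin{lemma}\label{noise}
For every $A$, we have $\displaystyle\sum_{(i,k)\in D(A),\ i>k}d_{ik}\le\tfrac23|D(A)|$.
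\end{lemma}

\begin{proof}
Write $D=D(A)$ and let $G$ be the sum to be bounded. Fix an irrational $\alpha$. Call a block positive if its pivot is in $A$, and negative otherwise. By (b),
\[
x_b:=\sum_{i\in B_b\setminus A}\ell_i\le(1-\alpha)|B_b|,\qquad
y_b:=\sum_{k\in B_b\cap A}(1-\ell_k)\le\alpha|B_b|.
\]
Put
\begin{align*}
U&=\sum_{b\ge b',\ b'\text{ positive}}x_b|B_{b'}|,& X&=\sum_{b\text{ positive}}x_b,\\
V&=\sum_{b\ge b',\ b\text{ negative}}|B_b|y_{b'},& Y&=\sum_{b\text{ negative}}y_b.
\end{align*}
Expanding the squares gives $X^2\le2(1-\alpha)U$ and $Y^2\le2\alpha V$. So $XY\le\alpha U+(1-\alpha)V$ by the arithmetic-geometric mean inequality.

In the sum $\sum_{b\ge b'}x_by_{b'}$, the terms with $b'$ positive total at most $\alpha U$, those with $b$ negative at most $(1-\alpha)V$, and the others at most $XY$. Therefore
\begin{equation}\label{level}
\sum_{(i,k)\in D,\ i>k}\ell_i(1-\ell_k)\le\sum_{b\ge b'}x_by_{b'}\le2\alpha U+2(1-\alpha)V .
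\end{equation}

Suppose $i\in B_b\setminus A$ has $\ell_i>0$ and $b'\le b$ is positive. Then $(i,p_{b'})\in D$ by (a). With (c), this gives $U\le\sum_D\ell_iw_k$. In the same way $V\le\sum_Dw_i(1-\ell_k)$. For each pair,
\begin{align*}
\int_0^1\big(\alpha\ell_iw_k+(1-\alpha)w_i(1-\ell_k)\big)d\alpha
&=\iint_{x>y}(y+1-x)w_i(x)w_k(y)\,dx\,dy\\
&\le1-d_{ik}.
\end{align*}
Integrating (\ref{level}) now yields $G\le2\sum_D(1-d_{ik})\le2|D|-2G$. \qed
\end{proof}

If the ratings were equal to their means, $-\partial\Phi/\partial s_i$ would be $H(u_i,s_i)$, where
\[
H(v,t)=\sum_k\big[(v-u_k)_+\psi(t-s_k)-(u_k-v)_+\psi(s_k-t)\big].
\]
This function is nonincreasing in $t$. For $v\notin\{u_1,\dots,u_n\}$, its derivative in $v$ is
\[
K_v(t)=\sum_{u_k<v}\psi(t-s_k)+\sum_{u_k>v}\psi(s_k-t).
\]

\begin{lemma}\label{signal}
$\sum_ih_iH(u_i,s_i)\ge\nu\,(R(s)-R^*)$.
\end{lemma}

\begin{proof}
For irrational $\alpha$ and $i\in B_b$ put $v_i(\alpha)=u_{p_b}$, which is nondecreasing in $i$. Within a block, $H(v_i,s_i)$ is nonincreasing in $i$. Summation by parts and (b) give $\sum_i(\ell_i-1+\alpha)H(v_i,s_i)\ge0$. Subtracting this sum and using (a), we get
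\begin{multline*}
\sum_i(\ell_i-1+\alpha)H(u_i,s_i)\\
\ge\sum_i\int K_v(s_i)\big(\alpha I[v_i<v<u_i]+(1-\alpha)I[u_i<v<v_i]\big)dv .
\end{multline*}

For $v\notin\{u_1,\dots,u_n\}$ let $S_+=\{i:u_i>v\}$ and $S_-=\{j:u_j<v\}$. Let $\xi_i$ be the measure of $\{\alpha:v_i(\alpha)<v\}$, and let $\eta_i=1-\xi_i$. Then $\xi_i$ is nonincreasing in $i$. Over a subset of $[0,1]$ of measure $\xi$, both $2\alpha$ and $2(1-\alpha)$ have integral at least $\xi^2$. Hence
\[
\sum_ih_iH(u_i,s_i)\ge\int Q(v)\,dv,\qquad
Q(v)=\sum_{i\in S_+}K_v(s_i)\xi_i^2+\sum_{j\in S_-}K_v(s_j)\eta_j^2 .
\]
Let $J$ be the set of inversions in $S_+\times S_-$. By (\ref{excess}), it suffices to prove $Q(v)\ge\nu|J|$.

Expand $K_v$. Use $\psi(s_i-s_j)\ge\psi(0)$ on $J$, and $\psi(x)+\psi(-x)\ge2\mu$ inside $S_+$ and inside $S_-$. This gives
\begin{gather*}
Q(v)\ge\psi(0)\sum_{(i,j)\in J}(\xi_i^2+\eta_j^2)+\mu W,\\
W=\sum_{i,k\in S_+}\min\{\xi_i,\xi_k\}^2+\sum_{j,k\in S_-}\min\{\eta_j,\eta_k\}^2 .
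\end{gather*}

We claim that $W\ge2\sum_J\eta_i\xi_j$ for every nonincreasing sequence $(\xi_i)$ in $[0,1]$. By continuity, assume $0<\xi_i<1$. The kernel $e^{-|x-y|}$ is positive semidefinite. Evaluating it at the points $\ln(\xi_i/\eta_i)$ shows that the symmetric matrix with entries
\[
\Gamma_{ik}=\frac{\eta_i\xi_k}{\xi_i\eta_k}\qquad(i\le k)
\]
is positive semidefinite. Put $z_i=\xi_i$ on $S_+$ and $z_j=-\eta_j$ on $S_-$. We have
\[
\xi_i\xi_k\Gamma_{ik}\le\min\{\xi_i,\xi_k\}^2,\qquad \eta_j\eta_k\Gamma_{jk}\le\min\{\eta_j,\eta_k\}^2 .
\]
All mixed terms $z_iz_j\Gamma_{ij}$ are negative, and they equal $-\eta_i\xi_j$ on $J$. So $0\le z^{\top}\Gamma z\le W-2\sum_J\eta_i\xi_j$, as claimed.

On $J$ we have $\xi_i+\eta_j\ge1$, and hence $\xi_i^2+\eta_j^2\ge\frac12$. Moreover
\[
\xi_i^2+\eta_j^2+2\eta_i\xi_j=1+(\xi_i-\xi_j)^2\ge1 .
\]
As $\mu\le\psi(0)$, it follows that $Q(v)\ge\big(\mu+\frac12(\psi(0)-\mu)\big)|J|=\nu|J|$. \qed
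\end{proof}

We pass to $L$ ratings through the decomposition into $L-1$ bipartite problems used in \cite{JG}. Let $A_v=\{k:r_k\ge v\}$, and define a measure on sets of instances by $\tilde P(A)=\sum_{v=1}^{L-1}P(A_v=A)$. Then
\begin{equation}\label{cuts}
a_{ij}=\tilde P\{A:i\in A,\ j\notin A\},\qquad R^*=\sum_A\tilde P(A)\,|D(A)| .
\end{equation}

\begin{theorem}\label{upper}
For the $L$-partite ranking problem and every score vector $s$,
\begin{equation}\label{key}
\nu\,(R(s)-R^*)\le\tfrac43\lambda R^*-\langle h,\nabla\Phi(s)\rangle .
\end{equation}
Consequently $C(\phi)\le1+4\lambda/(3\nu)\le1+\frac{16}9\rho$.
\end{theorem}

\begin{proof}
Let $\tau(x)=\psi(-x)-\psi(x)$. It is odd and lies in $[0,\lambda]$ for $x\ge0$. Since $a_{ik}=(u_i-u_k)_++m_{ik}$,
\[
-\frac{\partial\Phi}{\partial s_i}=H(u_i,s_i)-\sum_km_{ik}\tau(s_i-s_k).
\]
Multiplying by $h_i$ and summing, we find
\begin{align*}
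\sum_ih_iH(u_i,s_i)+\langle h,\nabla\Phi\rangle
&=\sum_{i>k}m_{ik}\tau(s_i-s_k)(h_i-h_k)\\
&\le2\lambda\sum_{i>k,\ \sigma_i>\sigma_k}a_{ki}d_{ik}.
\end{align*}
By (\ref{cuts}) and Lemma \ref{noise}, the last sum is at most $\frac23R^*$. Lemma \ref{signal} then gives (\ref{key}).

The function $\psi$ is continuous, bounded and monotone, so $\nabla\Phi$ is uniformly continuous. It therefore tends to zero along every minimizing sequence, since otherwise a step of fixed length would take $\Phi$ below its infimum. Finally, $|h_i|\le1$, and $\mu\ge\psi(0)/2$ gives $\nu\ge\frac34\psi(0)$. \qed
\end{proof}

Now let the query be random as well. For a map $f$ from queries to score vectors, let $\mathrm{err}(f)$ be the expectation of $1-NDCG^\beta$, and let $\mathcal L(f)$ be the expectation of
\[
\frac1{DCG^\beta_\pi}\sum_{i,j}(r_i-r_j)_+\ln\big(1+e^{-(f_i-f_j)}\big).
\]
Lists with $DCG^\beta_\pi=0$ contribute zero to both. A star denotes the infimum over all measurable $f$.

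\begin{theorem}\label{ndcg}
For every distribution of queries and ratings and every $f$,
\[
\mathrm{err}(f)\le\frac{11}3\,\mathrm{err}^*+\sqrt{8\,(\mathcal L(f)-\mathcal L^*)} .
\]
\end{theorem}

\begin{proof}
Condition on the query and absorb $1/DCG^\beta_\pi$ into $P$. For the logistic loss, $\lambda=1$ and $\psi(0)=\mu=\nu=\frac12$. Since $\sum_{i,j}(r_i-r_j)_+\le DCG^\beta_\pi$, we have $\sum a_{ij}\le1$. Also $\phi''\le\frac14$ and $|h_i-h_j|\le2$, so the second derivative of $\Phi$ along $h$ is at most $1$. Hence $\langle h,\nabla\Phi\rangle^2\le2(\Phi-\inf\Phi)$, and (\ref{key}) becomes
\[
R\le\tfrac{11}3R^*+\sqrt{8(\Phi-\inf\Phi)} .
\]
Average over the queries and apply Jensen's inequality. \qed
\end{proof}

As an example, give the rating vectors $(1,0,0)$, $(1,1,0)$ and $(0,1,1)$ the weights $13$, $24$ and $11$. Then $u=(37,35,11)$, but the logistic gradient vanishes at $s=(\ln5,\ln7,0)$. The first two instances are exchanged, and $R(s)=24$ against $R^*=22$.

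\section{Lower Bounds and the Hinge Loss}

This section proves the lower bound in (\ref{main}) and treats the hinge loss. Two ratings suffice, and we identify a rating vector with its positive set.

We call $F_i=-\partial\Phi/\partial s_i$ the \emph{force} on $i$. It is linear in $P$. Because $\psi$ is nonincreasing, it has the following property.
\begin{quote}
$(*)$ If $s_i\ge s_j$, a rating vector with $r_i=r_j$ contributes at most $0$ to $F_i-F_j$.
\end{quote}
We call $a_{kl}\psi(s_k-s_l)$ the \emph{flow} on the arc $k\to l$. The forces vanish exactly when this flow is conserved at every instance.

In each construction the instances are divided into numbered tiers. Let $V_t$ be the union of the tiers above tier $t$.

\begin{lemma}\label{tiers}
Let $P$ be a fixed measure plus a weight $\Lambda$ on each nonempty $V_t$. Suppose that the arcs with $a_{kl}>0$ form a strongly connected graph. Then $\Phi$ has a minimizer $s$ that gives equal scores to instances whose ratings always agree. If $k$ is in a higher tier than $l$, then as $\Lambda\to\infty$ we have $\psi(s_k-s_l)\to0$, and eventually $s_k-s_l>x$ for any fixed $x$ with $\psi(x)>0$.
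\end{lemma}

\begin{proof}
Since $\phi\ge0$ and $\phi(x)\to\infty$ as $x\to-\infty$, strong connectivity bounds all score differences on a sublevel set. So a minimizer exists, and by convexity it can be averaged over interchangeable instances.

Subtract a constant so that $\inf\phi=0$, and write $\Phi=\Lambda\Phi_0+\Phi_1$. Separating the tiers shows that $\inf\Phi_0=0$. For every $s'$ we have $\Phi_0(s)\le\Phi_0(s')+\Phi_1(s')/\Lambda$, so $\Phi_0(s)\to0$. Thus $\phi(s_k-s_l)\to0$. Both assertions follow, because $\psi$ is continuous, vanishes wherever $\phi$ does, and tends to $0$ at $+\infty$. \qed
\end{proof}

\begin{theorem}\label{lower}
For the bipartite ranking problem, $C(\phi)\ge1+\frac65\rho$. In particular, $C(\phi)=\infty$ if $\phi$ is not Lipschitz.
\end{theorem}

\begin{proof}
Let $T\ge2$. For $t=1,\dots,T$, tier $t$ consists of a group $X_t$ of size $T+1-t$ and a group $Y_t$ of size $t$. Fix $x>0$ with $\psi(x)>0$ and put
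\[
D_t=\sum_{t'<t}|Y_{t'}|\,\psi(-(t-t')x)+\sum_{t'>t}|X_{t'}|\,\psi(-(t'-t)x)>0 .
\]
Give weight $\Lambda$ to each nonempty $V_t$, weight $1$ to $Y=\bigcup_tY_t$, and weight $\Delta_t=D_t/((T+2)\psi(0))$ to $V_t\cup X_t$. There are arcs from $X_t$ to $Y_t$, from $Y$ to $X_T$, and from $X_T$ to all other instances. So Lemma \ref{tiers} provides a minimizer $s$. Take $\Lambda$ large.

Suppose $s_i\ge s_j$ for $i\in X_t$ and $j\in Y_t$. The set $V_t\cup X_t$ contributes at most $\Delta_t(T+1)\psi(0)+o(1)$ to $F_i-F_j$, where $o(1)$ refers to $\Lambda\to\infty$. The set $Y$ contributes
\[
-\sum_{k\in Y}\psi(s_k-s_i)-\sum_{k\notin Y}\psi(s_j-s_k)\le-D_t .
\]
By $(*)$, we get $F_i-F_j\le-D_t/(T+2)+o(1)<0$, a contradiction. Hence $s$ keeps the tiers in order and puts each $Y_t$ strictly above $X_t$.

Let $N=\sum_t(T+1-t)\binom t2\sim T^4/24$. Comparing $s$ with the ranking that puts $X_t$ above $Y_t$ in every tier, we have
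\[
R(s)=N+\sum_t\Delta_t\,t(T+1-t),\qquad R^*\le N+O(T^3).
\]
For any fixed $\lambda'<\lambda$, uniformly in $t$,
\[
D_t\ge\lambda'\,\frac{t^2+(T-t)^2}2-O(T).
\]
Since $\int_0^1y(1-y)\frac{y^2+(1-y)^2}2\,dy=\frac1{20}$, letting $T\to\infty$ gives $C(\phi)\ge1+\frac{24}{20}\lambda'/\psi(0)$. Now let $\lambda'\to\lambda$. \qed
\end{proof}

The hinge loss is Lipschitz. It fails because its corner lets a fixed amount of noise create arbitrarily many ties.

\begin{theorem}\label{hinge}
For the bipartite ranking problem and $\phi(x)=(1-x)_+$, we have $C(\phi)=\infty$.
\end{theorem}

\begin{proof}
Tiers $0$ and $T+1$ have $M=2T$ instances each, and tier $t$ is $\{i_t,j_t\}$ for $1\le t\le T$. Give weight $2$ to each of $V_0,\dots,V_T$, weight $1$ to each $V_t\cup\{i_t\}$, and weight $1/M^2$ to tier $0$. Ranking by tiers, with $i_t$ above $j_t$, shows that $R^*\le M(M+2T)/M^2=2$.

Let $s_k$ be the tier number of $k$. By the subgradient criterion, $s$ is a minimizer if there is a conserved flow whose value on $k\to l$ is $a_{kl}$ when $s_k-s_l<1$, lies in $[0,a_{kl}]$ when $s_k-s_l=1$, and is $0$ otherwise. The arcs of the first kind with positive weight are the arcs $i_t\to j_t$ and those leaving tier $0$.

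For each $k$ in tier $0$ and each $l$ outside it, send $1/M^2$ around a cycle. If $l$ is in tier $T+1$, use
\[
k\to l\to i_T\to j_T\to\dots\to i_1\to j_1\to k .
\]
If $l$ is in a tier $t\le T$, use $k\to l\to j_{t-1}\to\dots\to j_1\to k$. The arcs of the first kind are exactly filled. Every other arc that is used descends one tier and carries at most $2$, which is within its weight. So $s$ is a minimizer.

Raising all the scores $s_{j_t}$ by an amount that tends to zero gives a minimizing sequence with $R\ge T$. As $T$ is arbitrary, $C(\phi)=\infty$. \qed
\end{proof}

Breaking the ties of this minimizer at random still gives an expected risk of at least $T/2$.

\section{Pair Weights and the Logistic Loss}

Finally we determine which feature of the weights in (\ref{id}) is needed. Fix $L$. Let $c(b,a)$ be positive for ratings $b>a$ and zero for $b\le a$. Define $R_c$, its minimum $R_c^*$, $\Phi_c$ and $C(\phi,c)$ as before, with $\E\,c(r_i,r_j)$ in place of $a_{ij}$. Forces and flows now refer to $\Phi_c$. Property $(*)$ and Lemma \ref{tiers} hold with the same proofs.

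Call $c$ \emph{strictly monotone} if
\[
c(b',a)>\max\{c(b',b),\,c(b,a)\}\qquad\text{for all }a<b<b' .
\]
The weights $b-a$ are strictly monotone, and constant weights are not once $L\ge3$. The next two theorems show that, for the logistic loss, $C(\phi,c)$ is finite exactly when $c$ is strictly monotone.

\begin{theorem}\label{mono}
If $c$ is strictly monotone, then $C(\phi,c)<\infty$ if and only if $\phi$ is Lipschitz.
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{lower}, so assume $\lambda<\infty$. The symbols $a_{ij}$, $u_i$, $m_{ij}$, $R$, $H$, $\sigma$ and $\tilde P$ keep their meanings for the linear weights, and the instances are numbered as in Section 2.

By strict monotonicity, the increments $c(v,a)-c(v-1,a)$ for $a<v$, and $c(b,v-1)-c(b,v)$ for $b\ge v$, lie in an interval $[c_1,c_2]$ with $c_1>0$. Hence $c_1R\le R_c\le c_2R$. It is enough to bound $R(s)$ by a constant times $R^*+\|\nabla\Phi_c(s)\|_1$.

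We have $F_i=\E\,G_r(r_i,s_i)$, where
\[
G_r(v,t)=\sum_k\big[c(v,r_k)\psi(t-s_k)-c(r_k,v)\psi(s_k-t)\big]
\]
is nonincreasing in $t$. Put $\kappa_k(A)=\psi(s_k-t)$ if $k\in A$, and $\kappa_k(A)=\psi(t-s_k)$ otherwise. Then $G_r(v,t)-G_r(v-1,t)$ lies between $c_1$ and $c_2$ times $\sum_k\kappa_k(A_v)$. So for an inversion $(i,j)$ and $t\in\{s_i,s_j\}$,
\begin{gather*}
F_i-F_j\ge\sum_k\int\gamma\,\kappa_k\,d\tilde P,\\
\gamma(A)=c_1I[i\in A,\,j\notin A]-c_2I[j\in A,\,i\notin A].
\end{gather*}

Call the inversion \emph{clear} if $c_1a_{ij}\ge2c_2a_{ji}$. The other inversions contribute at most $(2c_2/c_1)R^*$ to (\ref{excess}). The $k$th term of $H(u_i,t)-H(u_j,t)$ is
\[
H_k=\big|(u_j,u_i)\cap(-\infty,u_k)\big|\,\psi(s_k-t)+\big|(u_j,u_i)\cap(u_k,\infty)\big|\,\psi(t-s_k).
\]
For a clear inversion we claim that
\begin{equation}\label{third}
\int\gamma\,\kappa_k\,d\tilde P\ge\frac{c_1}2H_k-2c_2\lambda(m_{ik}+m_{jk}).
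\end{equation}

If $\sigma_k\ge\sigma_i$, the sets $A$ with $\gamma(A)\ne0$ and $k\notin A$ have measure at most $a_{ik}+a_{jk}=m_{ik}+m_{jk}$. Replacing $\kappa_k$ by the constant $\psi(s_k-t)$ therefore changes the integral by at most $c_2\lambda(m_{ik}+m_{jk})$. Since $\int\gamma\,d\tilde P\ge c_1a_{ij}/2\ge c_1(u_i-u_j)/2$, the claim follows. The case $\sigma_k\le\sigma_j$ is symmetric.

If $\sigma_j<\sigma_k<\sigma_i$, then $\gamma$ is negative on a family of measure $a_{ji}\le m_{ik}+m_{jk}$. Moreover
\begin{align*}
\tilde P\{i,k\in A,\ j\notin A\}&\ge a_{kj}-a_{ki}\ge u_k-u_j-m_{ik},\\
\tilde P\{i\in A,\ j,k\notin A\}&\ge a_{ik}-a_{jk}\ge u_i-u_k-m_{jk}.
\end{align*}
These three estimates give (\ref{third}) in the remaining case.

Put $Z_i=|F_i|+2c_2\lambda\sum_km_{ik}$. Summing (\ref{third}) gives $\sum_kH_k\le2(Z_i+Z_j)/c_1$. Assign each clear inversion to an endpoint with the larger $Z$. Among the inversions $(i,k)$ assigned to $i$, let $(i,j)$ have the least $u_j$, and take $t=s_i$. Each of these $k$ has $H_k\ge\psi(0)(u_i-u_k)$. Together they contribute at most $4Z_i/(c_1\psi(0))$ to (\ref{excess}). The inversions $(k,j)$ assigned to $j$ are treated in the same way, with $t=s_j$. Thus
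\[
R(s)-R^*\le\frac{2c_2}{c_1}R^*+\frac8{c_1\psi(0)}\big(\|\nabla\Phi_c(s)\|_1+4c_2\lambda R^*\big).
\]
As before, the gradient tends to zero along minimizing sequences. \qed
\end{proof}

\begin{theorem}\label{nonmono}
If $\phi$ is the logistic loss and $c$ is not strictly monotone, then $C(\phi,c)=\infty$.
\end{theorem}

\begin{proof}
Take ratings $a<b<b'$ that violate the condition, and call them low, middle and high. Put $x=c(b',b)$, $y=c(b,a)$ and $z=c(b',a)$. After reversing the ratings and the scores if necessary, we have $z\le x$.

Fix $N\ge2$ and $T\ge1$, and set
\[
J=7N\big(N(x+z)+8y\big),\qquad M=12TN .
\]
Tiers $0$ and $T+1$ have $M$ instances each. For $1\le t\le T$, tier $t$ consists of a group $U_t$ of size $N$ and two instances $i_t,j_t$. Use the following rating vectors, in which every instance that is not mentioned is low:
\begin{enumerate}
\item[(i)] $V_t$ high, with weight $\Lambda$, for $0\le t\le T$;
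\item[(ii)] tier $0$ high, with weight $J/(zM^2)$;
\item[(iii)] $V_t\cup U_t$ high and $i_t$ middle, with weight $1$, for $1\le t\le T$;
\item[(iv)] $V_t\cup U_t\cup\{j_t\}$ high, with weight $8y/(zN)$, for $1\le t\le T$.
\end{enumerate}
Ranking by tiers, in the order $U_t,i_t,j_t$ within a tier, shows that $R_c^*\le2J+8Ty/N$. Tier $0$ has arcs to and from all other instances, so Lemma \ref{tiers} provides a minimizer $s$. As $\Lambda\to\infty$, all score gaps between tiers tend to infinity.

First we locate the flow. The only arcs that lead to a higher tier come from (ii). They carry between $J-o(1)$ and $2J$ across each boundary between tiers, and the same amount crosses downward. An arc $k\to l$ that descends one tier carries $(1+o(1))\Lambda ze^{s_l-s_k}$, which is therefore bounded. An arc that descends further has weight $O(\Lambda)$ and spans an additional gap, so it carries $o(1)$. Hence the flow from each tier to the next lower one lies between $J-o(1)$ and $2J$.

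Now suppose $s_i\ge s_j$, where $i=i_t$ and $j=j_t$. Let $s_U$ be the common score on $U_t$. Since $z\le x$, vector (iii) of tier $t$ contributes at most $2y\psi(0)+o(1)=y+o(1)$ to $F_i-F_j$. Vector (iv) of tier $t$ contributes at most $-8y\psi(s_U-s_i)$. By $(*)$ we get $\psi(s_U-s_i)\le\frac18+o(1)$. For large $\Lambda$ it follows that
\[
e^{s_j}\le e^{s_i}\le e^{s_U}/6 .
\]

By the formula for the flow, $\{i,j\}$ receives at most $2J/(3N)+o(1)$ from the higher tiers. It sends at least $2J/(N+2)-o(1)\ge J/N-o(1)$ to the next lower tier. Its other inflow is at most $2J/M\le J/(6N)$ from tier $0$, and at most $N(x+z)+8y$ from $U_t$. Conservation gives
\[
\frac J{6N}\le N(x+z)+8y+o(1),
\]
contrary to the choice of $J$.

So for large $\Lambda$ every $j_t$ is strictly above $i_t$, and $R_c(s)\ge Ty$ by (iii). Letting $T\to\infty$ gives $C(\phi,c)\ge N/8$, and $N$ is arbitrary. \qed
\end{proof}

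For example, take three ratings and $c(1,0)=c(2,1)=1$. With $c(2,0)=1$, the logistic minimizer can exceed the Bayes risk by any factor. With the linear NDCG weight $c(2,0)=2$, the factor is at most $11/3$.

\end{document}
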